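# The Regret Exponent of Thompson Sampling in Decentralized Cooperative Bandit Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

Teammates who learn together often have to try something new at the same moment. We ask what happens when each of $N$ agents in a decentralized bandit team runs Thompson sampling on the team's action space and plays its own part. Earlier simulations suggested that the regret is linear. We prove that it is neither linear nor logarithmic. For correlated binary or Gaussian rewards with a unique optimal team action, the expected regret is $T^{1-\gamma+o(1)}$, where $\gamma\in(0,1/N]$ is given by an explicit formula. For two equally informed agents with independent Gaussian noise, the expected regret is $T^{1/\sqrt2+o(1)}$ and the realized regret is almost surely $T^{1/2+o(1)}$, whatever the reward matrix. We then determine how much partner-awareness can repair. With a Thompson sampling leader, the best exponent that any horizon-free follower can reach is exactly $1/2$. If the leader plays each action twice, a simple follower has regret arbitrarily close to logarithmic.

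## 1 Introduction

Two people can find out whether a table looks better across the room only if they lift it together. If each tugs at one end whenever curiosity strikes, most attempts fail, and the failures teach them nothing. Learning agents with coupled rewards have the same difficulty.

Bıyık et al. (2021) modeled it as a bandit team. Agents act simultaneously and see one another's past actions, but each observes the reward privately and imperfectly. Their case for modeling one's partner rests on the failure of *naïve* teams, in which each agent runs a single-agent algorithm on the team action space and plays its own coordinate. From simulations, they reported linear regret for naïve Upper Confidence Bound (UCB) and naïve Thompson sampling. They proposed a partner-aware UCB algorithm and left its Thompson sampling counterpart as future work.

Two questions remain. How much does a team lose when nobody models anybody? How much of that loss can one agent recover by adapting to partners that it cannot reprogram?

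We answer both for Thompson sampling. A team tries a new action at a rate governed by the *product* of its members' exploration probabilities, but it pays for failed attempts at a rate governed by their *sum*. The team therefore finds the optimum, at a polynomial cost that depends on how evidence is divided among its members.

This paper makes three contributions.

- We determine the exact exponent of the expected regret of naïve Thompson sampling, for any number of agents and actions (Theorem 1). It always lies in $[1-1/N,1)$.
- For a broad class of teams we also determine the almost-sure exponent (Theorem 2). Under independent Gaussian noise, the expected exponent is its square root (Corollary 1).
- We show that no horizon-free teammates can bring the exponent below $h/(h+1)$ when $h$ agents use Thompson sampling (Theorem 3). For two agents we match this bound, and we show that it disappears when the leader repeats its actions (Theorem 4).

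## 2 Related Work

**Multi-Agent Multi-Armed Bandits.** The closest work is Bıyık et al. (2021). We use their model, their prediction of the leader from its past actions, and their device of repeating the leader's actions. Chang, Jafarnia-Jahromi, and Jain (2022) showed that UCB on the team action space can have linear regret under private rewards, and they obtained nearly logarithmic regret through forced exploration. Logarithmic regret is possible when agents signal through agreed deviations (Chang and Lu 2023; Nguyen, Parada, and Chang 2026), or when the follower sees the leader's action before moving (Kao, Wei, and Subramanian 2022). To our knowledge, no regret bound was known for naïve Thompson sampling in this model.

**Thompson Sampling.** For one agent, Thompson sampling has optimal logarithmic regret (Kaufmann, Korda, and Munos 2012; Agrawal and Goyal 2013). Our upper bound builds on Agrawal and Goyal's idea of bounding waiting times by inverse posterior probabilities. Multi-agent versions typically draw one sample for all players (Verstraeten et al. 2019; Abe, Ariu, and Wang 2026) or exchange posteriors (Lalitha and Goldsmith 2020). Xiong, Chen, and Gao (2024) study convergence to equilibrium when each player samples over its own actions only. Dimakopoulou and Van Roy (2018) observed that frequent resampling destroys the commitment that exploration needs.

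Fan and Glynn (2021) used changes of measure to show that optimized bandit algorithms have heavy regret tails, and that misspecification can make their expected regret polynomial. Their rare event is an underestimate of the best arm. In our setting every agent's model is correct, and the rare event is a disagreement about a suboptimal action.

**Assisting a Learner.** Chan et al. (2019) study a robot that assists a human who is still learning. Ananthakrishnan et al. (2026) design learning algorithms for both sides of an assistance game. Our Theorem 3 gives an obstacle to assistance that remains even when the assistant knows all the rewards.

## 3 Problem Setting

**Running Example.** A person chooses the bread for a sandwich while a robot chooses the filling. To test a recipe that differs from their usual one in both ingredients, both must switch for the same order. If only one switches, the customer gets a mismatched sandwich and the recipe stays untested.

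Formally, there are $N\ge2$ agents with finite action sets $\mathcal A_i$, where $|\mathcal A_i|\ge2$. A team action, or *cell*, is $a=(a^1,\dots,a^N)\in\mathcal A=\prod_i\mathcal A_i$. In round $t$ the agents simultaneously choose the coordinates of $a_t$. A fresh reward vector is drawn from an unknown distribution $P_{a_t}$ on $\mathbb R^N$ with mean $\mu_{a_t}$. Agent $i$ sees $a_t$ and the $i$-th coordinate of this vector. The coordinates may be correlated.

We assume that one cell $a_*$, with mean $\mu_*$, is best for everyone: $\mu^i_a<\mu^i_*$ for all $i$ and all $a\ne a_*$. The realized and expected regrets are
$$\hat{\mathsf R}(T)=\sum_{t=1}^T\frac1N\sum_{i=1}^N(\mu_*^i-\mu^i_{a_t}),\qquad \mathsf R(T)=\mathbb E\,\hat{\mathsf R}(T).$$
All asymptotics are for a fixed instance as $T\to\infty$.

**Reward Models.** We treat two models together. Each has a set $\mathcal X$ containing all empirical mean vectors, a prior, and a divergence $d_i$.

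- **(B) Binary.** All $P_a$ have the same support in $\{0,1\}^N$, and its convex hull $\mathcal X$ has nonempty interior. Priors are uniform on $\Theta=(0,1)$, and $d_i$ is the Bernoulli Kullback–Leibler divergence $\mathrm{kl}$.
- **(G) Gaussian.** $P_a=\mathcal N(\mu_a,\Sigma)$ with $\Sigma$ positive definite, and $\mathcal X=\mathbb R^N$. Agent $i$ knows its precision $\tau_i=1/\Sigma_{ii}$. Priors are standard normal on $\Theta=\mathbb R$, and $d_i(x,y)=\tau_i(x-y)^2/2$.

Model (B) contains the partial observability model of Bıyık et al. There, a Bernoulli reward with mean in $(0,1)$ is drawn. Agent $i$ independently sees it with probability $p_i>0$ and sees $0$ otherwise. The interior condition holds when at most one $p_i$ equals $1$, which for two agents is their standing assumption.

## 4 Thompson Sampling in Bandit Teams

**Naïve Thompson Sampling.** Each agent keeps an independent posterior for its own mean reward in each cell, and acts as if the others will comply with its choice.

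> **Algorithm 1: Naïve Thompson Sampling, agent $i$.** In each round $t$:
> 1. For every cell $a$, draw $\theta_a^i$ from its posterior, using private randomness.
> 2. *Propose* the cell $\arg\max_a\theta^i_a$ and play its $i$-th coordinate. The proposal is not revealed.
> 3. Observe $a_t$ and the private reward, and update the posterior of $a_t$.

**The Regret Exponent.** Let $D(a)=\{i:a^i\neq a_*^i\}$ be the set of agents who must leave the optimum for $a$ to be played. For $x\in\mathcal X$, define
$$e_i(x)=d_i\big(\min\{x^i,\mu_*^i\},\mu_*^i\big),\qquad \bar e_a(x)=\sum_{i\in D(a)}e_i(x).$$
Thus $e_i(x)$ is the evidence per observation that agent $i$ holds against a cell with empirical mean $x$. Let
$$I_a(x)=\sup_{\lambda\in\mathbb R^N}\Big\{\langle\lambda,x\rangle-\log\mathbb E_{X\sim P_a}e^{\langle\lambda,X\rangle}\Big\}$$
be the Cramér rate function of $P_a$, and set
$$\gamma=\min_{a\ne a_*}\ \min_{k\in D(a)}\ \inf_{x\in\mathcal X:\ \bar e_a(x)>0}\ \frac{I_a(x)+e_k(x)}{\bar e_a(x)}.\tag{1}$$

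**Theorem 1.** *Suppose all agents run Algorithm 1 in model (B) or (G). Then $0<\gamma\le1/N$ and*
$$\lim_{T\to\infty}\frac{\log \mathsf R(T)}{\log T}=1-\gamma .$$

To read the formula, suppose cell $a$ has $n$ observations with mean $x$. Such data have probability about $e^{-nI_a(x)}$. Agent $i$ then proposes $a$ with probability about $e^{-ne_i(x)}$. If the team must wait until all of $D(a)$ propose it together, the data stay frozen for $e^{n\bar e_a(x)}$ rounds. Choose $n$ so that this equals $T$. During the wait, agent $k$ makes $Te^{-ne_k(x)}$ failed attempts. Multiplying by the probability of the data and optimizing gives $T^{1-\gamma}$.

The proof (Appendix B) has to overcome two difficulties. First, the team can reach $a$ by accident while its members aim at different cells. We show that an event of probability $T^{-o(1)}$ shuts off all such help. Second, the team can fall into other traps, such as a shared underestimate of $a_*$. We control all of these with one random variable that has a finite moment of order $1/N$.

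**Typical Runs.** Restricting (1) to typical data gives
$$\gamma_0=\min_{a\neq a_*}\ \min_{k\in D(a)}\frac{e_k(\mu_a)}{\bar e_a(\mu_a)}\ \ge\ \gamma .$$
Call a team *proportional* if there are positive numbers $w_i$ and $h_a$, with $\sum_iw_i=1$, such that $e_i(\mu_a)=w_ih_a$ whenever $i\in D(a)$. In that case $\gamma_0=\min_iw_i$, the share of the evidence held by the least informed agent.

Every $2\times2$ instance is proportional. So is every instance in which all agents have the same mean rewards, with $w_i=1/N$ in (B) and $w_i=\tau_i/\sum_j\tau_j$ in (G).

**Theorem 2.** *Suppose all agents run Algorithm 1. Almost surely, $\hat{\mathsf R}(T)\le T^{1-\gamma_0+o(1)}$. If the team is proportional, then almost surely $\hat{\mathsf R}(T)=T^{1-\gamma_0+o(1)}$.*

**Limits of Partner-Awareness.** Now let some agents adapt to the others. We call a strategy *horizon-free* if it is a single rule for all rounds that is not told $T$.

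**Theorem 3.** *Suppose $h$ agents run Algorithm 1, where $1\le h<N$. The others use any horizon-free strategy. They may communicate and may know the instance and all rewards, but they do not see the posterior draws of a round before acting in it. Then almost surely*
$$\limsup_{T\to\infty}\frac{\log\hat{\mathsf R}(T)}{\log T}\ge\frac h{h+1}.$$
*The same inequality holds for $\mathsf R(T)$.*

For $h=N-1$ the bound is $1-1/N$, which a naïve team with $w_i=1/N$ already attains almost surely. Replacing one member of that team by an omniscient agent does not improve its almost-sure exponent.

**Partner-Aware Thompson Sampling.** Let $N=2$. Agent 1, the leader, chooses the row. It runs Algorithm 1, except that it draws only once every $L$ rounds and holds its action in between. Thus $L=1$ is the unmodified algorithm. Agent 2, the follower, chooses the column using a nondecreasing function $g\ge1$.

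> **Algorithm 2: Follower.** In each round $t$:
> 1. If $L=1$, then with probability $t^{-1/2}$ play a uniformly random column and skip steps 2–4.
> 2. Predict that the leader will repeat its last row. In round 1, predict any row.
> 3. If some cell of that row has fewer than $g(t)$ observations, play the column of a least observed one.
> 4. Otherwise, play the column with the highest private empirical mean in that row.

**Theorem 4.** *For each instance there is a constant $C_0$ such that, if $g(t)\ge C_0\log t$ for all large $t$, then*
$$\mathsf R(T)=O\big(\sqrt T\,g(T)\big)\ \text{ for }L=1,\qquad \mathsf R(T)=O\big(g(T)\big)\ \text{ for }L=2.$$
*In particular, any $g$ with $g(t)/\log t\to\infty$ works on every instance.*

By Theorems 3 and 4, the best exponent attainable with an unmodified leader is exactly $1/2$. Bıyık et al. introduced $L=2$ to simplify their analysis of UCB and used $L=1$ in practice. For Thompson sampling, this choice separates polynomial from nearly logarithmic regret.

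## 5 Examples

**Gaussian Teams.** With independent noise, (1) has a closed form.

**Corollary 1.** *In model (G) with diagonal $\Sigma$, we have $1-\gamma=\sqrt{1-\gamma_0}$. If all agents also have the same mean rewards, then the naïve team satisfies*
$$\mathsf R(T)=T^{\sqrt\alpha+o(1)}\quad\text{and}\quad\hat{\mathsf R}(T)=T^{\alpha+o(1)}\ \text{almost surely},\qquad\text{where }\alpha=1-\frac{\min_i\tau_i}{\sum_i\tau_i}.$$

These exponents depend on neither the mean rewards nor the numbers of actions. Two agents with equal precision have $\alpha=1/2$. Improving the sensor of the best informed agent makes both exponents *worse*. That agent dismisses alternatives sooner, which leaves its partners to attempt them alone.

**Partial Observability.** The main simulation of Bıyık et al. has mean matrix $\begin{pmatrix}0.8&0.4\\0.2&0.6\end{pmatrix}$ and $(p_1,p_2)=(1,0.5)$. For the lower right cell,
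$$e_1(\mu_a)=\mathrm{kl}(0.6,0.8)\approx0.1046,\qquad e_2(\mu_a)=\mathrm{kl}(0.3,0.4)\approx0.0216.$$
The almost-sure exponent is therefore about $0.829$. For this cell, $I_a(x)=\mathrm{kl}(x^1,0.6)+x^1\,\mathrm{kl}(x^2/x^1,0.5)$. Evaluating (1) at $x=(0.605,0.338)$ shows that the expected exponent exceeds $0.88$. Such growth is hard to distinguish from linear growth on a plot.

## 6 Conclusion

**Summary.** Agents who run Thompson sampling independently learn the team optimum without roles, signals, or models of one another. Their regret is polynomial, with exponent $1-\gamma$. A partner-aware follower can lower the exponent to $1/2$ and no further, unless the leader also changes. Playing each action twice is a sufficient change.

**Limitations and Future Work.** The results are asymptotic and assume a unique optimal cell. For teams that are not proportional, we only place the upper limit of $\log\hat{\mathsf R}(T)/\log T$ between $1-1/N$ and $1-\gamma_0$. Theorem 3 does not cover teammates tuned to a known horizon. We have not tested the predictions with human partners.

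## References

- Abe, K.; Ariu, K.; and Wang, P.-A. 2026. Thompson sampling for learning in zero-sum games. arXiv:2610.18899.
- Agrawal, S.; and Goyal, N. 2013. Further optimal regret bounds for Thompson sampling. *AISTATS*.
- Ananthakrishnan, N.; Bedaywi, M.; Jordan, M. I.; Russell, S.; and Haghtalab, N. 2026. Provably optimal learning algorithms for assistance games. arXiv:2607.08012.
- Bıyık, E.; Lalitha, A.; Saha, R.; Goldsmith, A.; and Sadigh, D. 2021. Partner-aware algorithms in decentralized cooperative bandit teams. arXiv:2110.00751.
- Chan, L.; Hadfield-Menell, D.; Srinivasa, S.; and Dragan, A. 2019. The assistive multi-armed bandit. arXiv:1901.08654.
- Chang, W.; Jafarnia-Jahromi, M.; and Jain, R. 2022. Online learning for cooperative multi-player multi-armed bandits. *CDC*.
- Chang, W.; and Lu, Y. 2023. Optimal cooperative multiplayer learning bandits with noisy rewards and no communication. arXiv:2311.06210.
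- Dimakopoulou, M.; and Van Roy, B. 2018. Coordinated exploration in concurrent reinforcement learning. arXiv:1802.01282.
- Fan, L.; and Glynn, P. W. 2021. The fragility of optimized bandit algorithms. arXiv:2109.13595.
- Kao, H.; Wei, C.-Y.; and Subramanian, V. 2022. Decentralized cooperative reinforcement learning with hierarchical information structure. *ALT*.
- Kaufmann, E.; Korda, N.; and Munos, R. 2012. Thompson sampling: An asymptotically optimal finite-time analysis. *ALT*.
- Lalitha, A.; and Goldsmith, A. 2020. Bayesian algorithms for decentralized stochastic bandits. arXiv:2010.10569.
- Nguyen, K.; Parada, R.; and Chang, W. 2026. Improved multiplayer bandit algorithms for Bernoulli rewards. arXiv:2609.26213.
- Verstraeten, T.; Bargiacchi, E.; Libin, P.; Helsen, J.; Roijers, D.; and Nowé, A. 2019. Multi-agent Thompson sampling for bandit applications with sparse neighbourhood structures. arXiv:1911.10120.
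- Williams, D. 1991. *Probability with Martingales*. Cambridge University Press.
- Xiong, Y.; Chen, N.; and Gao, X. 2024. Is Thompson sampling susceptible to algorithmic collusion? arXiv:2405.17463.

# Appendix

Appendix A collects estimates on posteriors, and Appendix B proves Theorem 1. Appendices C and D prove Theorems 2–4. Appendix E proves Corollary 1.

## A Posterior Estimates

We draw all rewards in advance. The *table* $\mathcal T$ holds an independent i.i.d. sequence from $P_a$ for each cell $a$, and the $n$-th play of $a$ reveals its $n$-th entry. Let $\hat\mu_{a,n}$ be the mean of the first $n$ entries, and let $\Pi^i_{a,n}$ be agent $i$'s posterior given its coordinates of them.

Let $n_a(t)$ count the plays of $a$ before round $t$. We write $\mathbb P_t$ for probability conditional on $\mathcal T$ and on everything before round $t$. A *mistake* is a round with $a_t\ne a_*$. The number $M_T$ of mistakes up to round $T$ is within constant factors of $\hat{\mathsf R}(T)$. Positive constants $c,C$ may change from line to line and never depend on $n$, $t$, or $T$.

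In both models $d_i(x,y)\ge c(x-y)^2$. Restricting $\lambda$ to one axis gives $d_i(x^i,\mu^i_a)\le I_a(x)$. For $a\ne a_*$, it follows that
$$\bar e_a(x)\le C(1+\|x\|^2)\le C'(1+I_a(x)),\qquad I_a(x)+e_k(x)\ge c\,(1+I_a(x)).\tag{2}$$
For the last bound, note that $e_k(x)\ge c$ when $x^k\le(\mu_a^k+\mu_*^k)/2$, and $I_a(x)\ge c$ otherwise.

For each fixed $\lambda<1$ we also have
$$\mathbb E\,e^{\lambda nI_a(\hat\mu_{a,n})}\le C(n+1)^N.\tag{3}$$
In (G), this holds because $2nI_a(\hat\mu_{a,n})$ is $\chi^2_N$. In (B), the mean takes at most $(n+1)^N$ values $x$, each with probability at most $e^{-nI_a(x)}$.

**Lemma 1.** *Let $\Pi$ be agent $i$'s posterior after $n$ observations with scalar mean $x$. Fix a nonempty open interval $J\subseteq\Theta$ and $\eta\in(0,1)$, and put $d=\inf_{y\in J}d_i(x,y)$. Uniformly in $x$:*

*(a) $\Pi(J)\ge c\,e^{-n((1+\eta)d+\eta)}$ for all $n\ge0$.*

*(b) $\Pi(J)\le e^{-n((1-\eta)d-\eta)}$ for all $n\ge C$.*

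*(c) For fixed $r>0$, if $[x-r,x+r]\cap\Theta\subseteq J$, then $\Pi(J)\ge c$ and $\Pi(J^c)\le Ce^{-cn}$.*

*Proof.* In (B), the posterior density is proportional to $e^{-n\,\mathrm{kl}(x,y)}\le1$. Let $y_0\in\bar J$ attain $d$. The points $y=(ny_0+y')/(n+1)$ with $y'\in J$ form a subinterval of $J$ of length $|J|/(n+1)$. Their likelihood is at least $(n/(n+1))^n\ge1/e$ times that of $y_0$. Applying this both to $J$ and to $\Theta$ gives
$$\frac{|J|}{e(n+1)}e^{-nd}\le\Pi(J)\le e(n+1)e^{-nd}.\tag{4}$$

In (G), the posterior is $\mathcal N(\rho x,1-\rho)$ with $\rho=n\tau_i/(1+n\tau_i)$. Let $z$ be the distance from $\rho x$ to $J$, measured in posterior standard deviations. Let $B$ bound the absolute values of the finite endpoints of $J$. Since $\rho x-y=\rho(x-y)-(1-\rho)y$, we have
$$\big|z-\sqrt{2\rho nd}\big|\le B,\qquad c\,e^{-(z+1)^2/2}\le\Pi(J)\le e^{-z^2/2}.\tag{5}$$
The lower bound integrates the density over a subinterval of $J$ of standardized length $\min\{1,|J|\}$ nearest to the mean.

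Parts (a) and (b) follow from (4) and (5), since $\rho\to1$. For (c), apply (b) with small $\eta$ to the at most two intervals forming $J^c$. For the finitely many remaining $n$, use (a) with $d=0$. ∎

Fix $\epsilon>0$ small enough that $\mu_a^i<\mu_*^i-\epsilon$ and $\mu_*^i+\epsilon\in\Theta$ for all $i$ and all $a\neq a_*$. Call the draw $\theta_a^i$ *accurate* if it lies in $J_a^i$, where
$$J^i_{a_*}=(\mu_*^i-\epsilon,\ \mu_*^i+\epsilon),\qquad J_a^i=\Theta\cap(-\infty,\ \mu_*^i-\epsilon)\quad(a\ne a_*).$$
Define the following functions of the table:
$$u^i_{a,n}=1-\Pi^i_{a,n}(J^i_a),\qquad v^i_{a,n}=\Pi^i_{a,n}(\theta>\mu_*^i+\epsilon),\qquad G^i_a=\inf_{n\ge0}\Pi^i_{a,n}(J_a^i).$$

**Lemma 2.** *For all $i$ and $a$, we have $\mathbb E\,u^i_{a,n}\le Ce^{-cn}$ and $\mathbb E[1/G^i_a]<\infty$.*

*Proof.* Drop the indices $i$ and $a$, and choose $r$ with $[\mu-2r,\mu+2r]\subset J$. The first claim follows from Lemma 1(c) and a Chernoff bound on $|\hat\mu_n-\mu|>r$. For the second, by Lemma 1(c) it suffices to show that
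$$\sum_{n\ge1}\mathbb E\big[\Pi_n(J)^{-1}\,\mathbf 1\{|\hat\mu_n-\mu|>r\}\big]<\infty .$$

In (B), a value $x$ with $|x-\mu|>r$ has probability at most $e^{-n\,\mathrm{kl}(x,\mu)}$. Let $y=\mu\pm r$ lie between $x$ and $\mu$. Then $y\in J$ and
$$\mathrm{kl}(x,\mu)\ge\mathrm{kl}(x,y)+\mathrm{kl}(y,\mu)\ge \mathrm{kl}(x,y)+2r^2.$$
By (4), the $n$-th term is at most $C(n+1)^2e^{-2r^2n}$.

In (G), let $\xi=\sqrt{n\tau}(\hat\mu_n-\mu)$, which is standard normal, and let $s=r\sqrt{n\tau}$. By (5), $z\le\sqrt\rho\,(|\xi|-2s)_++B$. Each term is finite because $\rho<1$. Once $s\ge2(B+1)$, we have $z+1\le|\xi|-s/2$ on $\{|\xi|>s\}$. The term is then at most
$$C\int_s^\infty e^{(\xi-s/2)^2/2-\xi^2/2}\,d\xi=\frac{2C}{s}e^{-3s^2/8},$$
which is summable in $n$. ∎

Put $G^i=\prod_aG^i_a$, $G=\prod_iG^i$, and $G_{-a}=\prod_i\prod_{b\ne a}G^i_b$. Independence across cells gives $\mathbb E[1/G^i]<\infty$. By the AM–GM inequality,
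$$\mathbb E\,G^{-1/N}<\infty.\tag{6}$$

Let $\pi^i_t=\mathbb P_t(a_t^i\ne a_*^i)$ be the probability that agent $i$ *deviates*. Any agent that runs Algorithm 1 satisfies
$$G\max_{a:\,i\in D(a)}v^i_{a,n_a(t)}\ \le\ \pi_t^i\ \le\ u^i_{a_*,n_{a_*}(t)}+\sum_{a:\,i\in D(a)}u^i_{a,n_a(t)}.\tag{7}$$
The lower bound holds because the agent proposes $a$ whenever $\theta^i_a>\mu^i_*+\epsilon$ and its other draws are accurate. The upper bound holds because it cannot propose $a$ when its draws for $a$ and $a_*$ are both accurate.

If all agents run Algorithm 1, then for $a\ne a_*$,
$$\mathbb P_t(a_t=a_*)\ge G,\qquad \mathbb P_t(a_t=a)\ge G_{-a}\prod_{i\in D(a)}v^i_{a,n_a(t)}.\tag{8}$$
For the second bound, suppose all draws for cells other than $a$ are accurate. Then every agent proposes $a$ or $a_*$, and these two proposals give the same action for agents outside $D(a)$.

## B Proof of Main Theorem

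By (2), $\gamma>0$. Call a cell *opposite* if $D(a)$ contains every agent. Such a cell exists because each $|\mathcal A_i|\ge2$. Taking an opposite cell and $x=\mu_a$ in (1) gives $\gamma\le\gamma_0\le1/N$.

### B.1 Upper Bound

Fix $\kappa\in(0,1)$. Suppose a cell is played with probability at least $p$ whenever its count is $n$. Then the expected number of rounds $t\le T$ spent at that count is at most $\min\{T,1/p\}\le T^{1-\kappa}p^{-\kappa}$. Summing the upper bound in (7) over agents and rounds, and taking $p$ from (8), we obtain
$$\mathbb E[M_T\mid\mathcal T]\le T^{1-\kappa}Z,\tag{9}$$
where
$$Z=G^{-\kappa}\sum_{k}\sum_{n\ge0}u^k_{a_*,n}+\sum_{a\ne a_*}\sum_{k\in D(a)}G_{-a}^{-\kappa}\sum_{n\ge0}Y^k_{a,n},\qquad Y^k_{a,n}=u^k_{a,n}\prod_{i\in D(a)}(v^i_{a,n})^{-\kappa}.$$
We show that $\mathbb EZ<\infty$ when $\kappa<\gamma$ and $\epsilon$ is small. Note that $\kappa N<1$.

For the first sum, Hölder's inequality and $u\le1$ give
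$$\mathbb E[G^{-\kappa}u^k_{a_*,n}]\le(\mathbb EG^{-1/N})^{\kappa N}(\mathbb Eu^k_{a_*,n})^{1-\kappa N}.$$
This is summable by (6) and Lemma 2.

In the second sum, $G_{-a}^{-\kappa}$ is integrable and independent of $Y^k_{a,n}$. It remains to show that $\sum_n\mathbb EY^k_{a,n}<\infty$.

Each term is finite. This is clear in (B). In (G), we have $d_i(x^i,\mu_*^i+\epsilon)\le(1+\eta)I_a(x)+C$ for any fixed $\eta>0$. For fixed $n$, Lemma 1(a) therefore bounds $Y^k_{a,n}$ by a constant times $\exp((1+\eta)^2\kappa NnI_a(\hat\mu_{a,n}))$. This is integrable for small $\eta$, by (3).

For large $n$, apply Lemma 1(a) and (b) with $\eta=\epsilon$. Near $y=\mu^i_*$, the map $y\mapsto d_i(\min\{x^i,y\},y)$ has Lipschitz constant $O(1+|x^i|)$. Together with (2), this gives $Y^k_{a,n}\le Ce^{nF(\hat\mu_{a,n})}$, where
$$F=-e_k+\kappa\bar e_a+C_1\epsilon\,(1+I_a)$$
and $C_1$ does not depend on $\epsilon$. By (1), $\gamma\bar e_a\le I_a+e_k$. Using (2) again, for small $\epsilon$ we get
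$$F\le I_a-\Big(1-\frac\kappa\gamma\Big)(I_a+e_k)+C_1\epsilon(1+I_a)\le(1-c)I_a-c .$$
By (3), $\mathbb EY^k_{a,n}\le C(n+1)^Ne^{-cn}$. Hence $\mathsf R(T)=O(T^{1-\kappa})$ for every $\kappa<\gamma$.

### B.2 Lower Bound

Fix $a\ne a_*$, $k\in D(a)$, and $x$ with $\bar e_a(x)>0$. We may assume that $x$ is interior to $\mathcal X$. Indeed, $\mu_a$ is interior, and moving $x$ slightly toward it changes each $e_i$ continuously and does not increase the convex function $I_a$.

Fix a small $\eta>0$. Let $m=\lceil(\log T)^{1/4}\rceil$ and $\ell=\lceil\log^2T\rceil$. Let $n_T$ be an integer of order $\log T$, to be chosen in Step 4.

Say that a finite or infinite reward sequence $X_1,X_2,\dots$ *tracks* $y$ if, for every $n$ up to its length,
$$\Big\|\sum_{j\le n}(X_j-y)\Big\|_\infty\le\eta\max\{n,m\}.$$
The next lemma is the standard tilting argument from Cramér's theorem.

**Lemma 3.** *As $m\to\infty$, an infinite i.i.d. sequence from $P_b$ tracks $\mu_b$ with probability tending to $1$. For $y$ interior to $\mathcal X$, a sequence of length $n\ge m$ tracks $y$ with probability at least $e^{-n(I_b(y)+o(1))}$.*

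*Proof.* The first claim follows from the strong law of large numbers. For the second, take the exponential tilt of $P_b$ with mean $y$, and let $\lambda$ be its parameter. Under this law, the sequence tracks $y$ with any fixed tolerance $\eta'\le\eta$, with probability tending to $1$. On that event, the likelihood ratio of the original law to the tilted law is at least $e^{-nI_b(y)-n\eta'\|\lambda\|_1}$. Let $\eta'\to0$. ∎

**Step 1: A schedule that removes accidental help.** The cells whose proposal could contribute to an accidental play of $a$ are
$$\mathcal B=\{b\ne a:\ b^i=a^i\text{ for some }i\in D(a)\}.$$
List them as $b_1,\dots,b_{s-1}$, and put $b_s=a_*$. The complement $\mathcal F=\mathcal A\setminus\mathcal B$ contains $a$ and $a_*$.

For each agent $i$ and each $j\le s$, we choose a *decoy* $f(i,j)\in\mathcal F$ whose $i$-th coordinate is $b_j^i$. If $i\in D(a)$ and $b_j^i=a^i$, take $a$. Otherwise, take $a_*$ with its $i$-th coordinate replaced by $b^i_j$. In particular, $f(i,s)=a_*$.

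The schedule first plays each cell of $\mathcal B$ exactly $m$ times. Then, in stage $j=1,\dots,s$, it plays each cell of $\mathcal F$ exactly $m$ times, followed by a *long run* of $\ell$ plays of $b_j$. It lasts $O(\log^2T)$ rounds, of which only $O(m)$ lie outside the long runs.

**Step 2: Rewards that support the schedule.** Choose $\delta>0$ such that $\mu^i_b\le\mu_*^i-\delta$ for all $i$ and all $b\neq a_*$, and such that the closed cube of radius $s\delta$ about $\mu_*$ is interior to $\mathcal X$. Take $\eta\le\delta/8$ and $\epsilon=3\eta$.

For $f\in\mathcal F$, define a target $z_{f,j}$ by $z^i_{f,j}=\mu_*^i$ if $f=f(i,j)$, and $z^i_{f,j}=\mu^i_*-\delta$ otherwise. Put $y_{f,1}=z_{f,1}$ and $y_{f,j}=jz_{f,j}-(j-1)z_{f,j-1}$ for $j\ge2$. These points lie in the cube.

Let $\mathcal E$ be the event that the table satisfies the following conditions.

- For $b\in\mathcal B$, the whole sequence tracks $\mu_b$.
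- For $f\in\mathcal F$ and $j\le s$, the $j$-th block of $m$ entries tracks $y_{f,j}$.
- For $f\in\mathcal F\setminus\{a\}$, the entries after these blocks track $\mu_f$.
- For $a$, the $n_T$ entries after these blocks track $x$.

These conditions involve disjoint entries, so Lemma 3 gives
$$\mathbb P(\mathcal E)\ge e^{-n_TI_a(x)}\,T^{-o(1)}.\tag{10}$$
From now on we condition on a table in $\mathcal E$. All bounds are uniform over such tables, and $T$ is large.

**Step 3: The team follows the schedule with probability $T^{-o(1)}$.** Suppose it has followed the schedule so far. At the start of the $j$-th long run, each $f\in\mathcal F$ has empirical mean within $\eta$ of $z_{f,j}$. Throughout that run, every cell has at least $m$ observations. Agent $i$'s empirical mean is at least $\mu_*^i-\delta/4$ for $f(i,j)$, and at most $\mu^i_*-3\delta/4$ for every other cell.

By Lemma 1(c), except with probability $Ce^{-cm}$, every agent $i$ proposes $f(i,j)$. In that case the team plays $b_j$. Since $\ell e^{-cm}\to0$, the long runs together contribute a factor $1-o(1)$.

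Now consider a round outside the long runs. The scheduled cell is played if every agent $i$ draws above $\mu^i_*$ for that cell and below $\mu_*^i$ for all others. For a cell that has had its long run, the required draw has probability at least $c$, by Lemma 1(c). Every other cell, including the scheduled one, has $O(m)$ observations whose sum is $O(m)$. For such a cell, Lemma 1(a) gives probability at least $e^{-O(m^2)}$. The $O(m)$ rounds of this kind contribute a factor $e^{-O(m^3)}=T^{-o(1)}$.

**Step 4: The team gets stuck.** After the schedule, the following hold for all time. Every $b\notin\{a,a_*\}$ has at least $m$ observations, with empirical means at most $\mu^i_*-6\eta$. The empirical mean of $a_*$ is within $2\eta$ of $\mu_*$. Every cell of $\mathcal B\cup\{a_*\}$ has at least $\ell$ observations.

By Lemma 1(c), all draws for cells other than $a$ are accurate with probability at least $1/2$. All draws for $\mathcal B\cup\{a_*\}$ are accurate with probability at least $1-Ce^{-c\ell}\ge1-1/T$. When they are, an agent $i\in D(a)$ can play $a^i$ only by proposing $a$ itself. Writing $n=n_a(t)$, we get
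$$\frac12\prod_{i\in D(a)}v^i_{a,n}\le\mathbb P_t(a_t=a)\le\prod_{i\in D(a)}u^i_{a,n}+\frac1T,\qquad \pi_t^k\ge\frac12v^k_{a,n}.\tag{11}$$

Let $\bar n=sm+n_T$. For $m^2\le n\le\bar n$, the mean $\hat\mu_{a,n}$ is within $2\eta$ of $x$. For $sm\le n<m^2$ it is bounded, so $v^i_{a,n}\ge e^{-O(m^2)}=T^{-o(1)}$. By Lemma 1 and continuity, there is $\omega=\omega(\eta)>0$, tending to $0$ with $\eta$, such that for any $n_T$ of order $\log T$ and all large $T$,
$$v^i_{a,n}\ge e^{-n_T(e_i(x)+\omega)}\quad(sm\le n\le\bar n),\qquad u^i_{a,\bar n}\le e^{-n_T(e_i(x)-\omega)}.$$
Take $\eta$ small enough that $N\omega<\bar e_a(x)$, and set
$$n_T=\left\lfloor\frac{\log T}{\bar e_a(x)+(N+1)\omega}\right\rfloor .$$

By (11), the expected time for the count of $a$ to reach $\bar n$ is at most $2n_Te^{n_T(\bar e_a(x)+N\omega)}=o(T)$. So it gets there by round $T/2$ with probability at least $1/2$.

While the count equals $\bar n$, it increases with probability at most $p=2e^{-n_T(\bar e_a(x)-N\omega)}$ per round. Since $2/T\le p\le 1$, the expected number of rounds up to $T$ spent at this count is at least $c/p$. Each of them is a mistake with probability at least $\frac12e^{-n_T(e_k(x)+\omega)}$.

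Combining this with (10) and Step 3 gives
$$\mathbb EM_T\ge T^{-o(1)}\exp\Big(n_T\big[\bar e_a(x)-I_a(x)-e_k(x)-(N+1)\omega\big]\Big).$$
Let $T\to\infty$ and then $\eta\to0$. Optimizing over $a$, $k$, and $x$ yields $\liminf_T\log\mathsf R(T)/\log T\ge1-\gamma$. ∎

## C Almost-Sure Regret

We use Lévy's extension of the Borel–Cantelli lemma (Williams 1991, §12.15). For adapted events, the following holds almost surely. If the sum of their conditional probabilities converges, only finitely many occur. If it diverges, the number that have occurred is asymptotic to its partial sums.

In this appendix and in the proof of Theorem 3, constants may be random. Define the nondecreasing process
$$V_i(t)=\min_{a:\,i\in D(a)}n_a(t)\,e_i(\mu_a).$$
Fix $\eta\in(0,1)$ and take $\epsilon$ small. By the strong law and Lemma 1, almost surely, for all $n$ and all $a\ne a_*$,
$$v^i_{a,n}\ge c\,e^{-(1+\eta)ne_i(\mu_a)},\qquad u^i_{a,n}\le Ce^{-(1-\eta)ne_i(\mu_a)},\qquad u^i_{a_*,n}\le Ce^{-cn}.\tag{12}$$
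The constants here depend only on the table. By (7), every agent that runs Algorithm 1 satisfies
$$c\,e^{-(1+\eta)V_i(t)}\le\pi^i_t\le Ce^{-(1-\eta)V_i(t)}+Ce^{-cn_{a_*}(t)}.\tag{13}$$

*Proof of Theorem 2.* Let $\kappa<\gamma_0$. For small $\eta$, (12) and $G>0$ show that $Z<\infty$ almost surely. Condition on the table, and apply Markov's inequality to (9) and the Borel–Cantelli lemma along $T=2^j$. This gives $M_T\le T^{1-\kappa+o(1)}$, which proves the upper bound. In particular, $n_{a_*}(t)\ge t/2$ eventually.

For the lower bound, we first bound the counts from below. By (8) and (12), the time spent with $n_a=n$ has conditional mean at most $Ce^{(1+\eta)n\bar e_a(\mu_a)}$. By Markov's inequality and Borel–Cantelli, this time is at most $e^{(1+2\eta)n\bar e_a(\mu_a)}$ for all large $n$. Summing over $n$ and letting $\eta\to0$ gives
$$\liminf_{t\to\infty}\frac{n_a(t)\,\bar e_a(\mu_a)}{\log t}\ge1 .$$

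Now suppose the team is proportional, and fix a small $\zeta\in(0,\gamma_0)$. If $a\ne a_*$ is not opposite, then $\bar e_a(\mu_a)\le(1-\gamma_0)h_a$. Hence $n_a(t)h_a\ge(1+\zeta)\log t$ eventually.

Let $V(t)$ be the minimum of $n_a(t)h_a$ over opposite cells. In any late round with $V(t)\ge(1+\zeta)\log t$, we have $V_i(t)\ge w_i(1+\zeta)\log t$ for every $i$. By (13), an opposite cell is played in that round with probability
$$\prod_i\pi_t^i\le Ct^{-(1-\eta)(1+\zeta)}.$$
For small $\eta$ this is summable. So, eventually, $V$ increases only in rounds with $V(t)<(1+\zeta)\log t$. Its increments are bounded, and therefore $V(t)\le(1+\zeta)\log t+C$.

Take $k$ with $w_k=\gamma_0$. Then $V_k(t)\le\gamma_0V(t)$, and (13) gives $\pi_t^k\ge c\,t^{-(1+\eta)(1+\zeta)\gamma_0}$. By Lévy's lemma, $M_T\ge c\,T^{1-(1+\eta)(1+\zeta)\gamma_0}$ for large $T$. Let $\eta,\zeta\to0$. ∎

## D Effect of Partner-Awareness

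*Proof of Theorem 3.* Let $H$ be the set of $h$ agents that run Algorithm 1. Fix $0<\beta<\beta'<h/(h+1)$. We show that the event $\{M_t=O(t^\beta)\}$ has probability zero.

Let $\rho_t$ be the conditional probability that some agent outside $H$ deviates in round $t$. On the event in question, Lévy's lemma gives
$$\sum_{j\le t}\rho_j\le Ct^\beta,\qquad\sum_{j\le t}\pi^i_j\le Ct^\beta\quad(i\in H).$$
Since $V_i$ is nondecreasing, the lower bound in (13) implies $te^{-(1+\eta)V_i(t)}\le Ct^\beta$. In particular, $V_i(t)\to\infty$. Also, $n_{a_*}(t)\ge t/2$ eventually. For small $\eta$, the upper bound in (13) therefore gives $\pi^i_t\le Ct^{\beta'-1}$.

An opposite cell is played with conditional probability at most $\rho_t\prod_{i\in H}\pi^i_t$. The sum of these probabilities over $2^j\le t<2^{j+1}$ is at most $C2^{j(\beta+h(\beta'-1))}$, and the exponent is negative. Hence opposite cells are played only finitely often. This makes $V_i$ bounded, which is a contradiction.

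Finally, suppose $\mathsf R(T)=O(T^\beta)$ for some $\beta<h/(h+1)$. Markov's inequality and Borel–Cantelli along $T=2^j$ would give $M_T\le T^{\beta+o(1)}$ almost surely, which we have just ruled out. ∎

*Proof of Theorem 4.* Call a round *productive* if the cell played in it had fewer than $g(T)$ observations. There are at most $Q=|\mathcal A|(g(T)+1)$ productive rounds. When the leader draws in round $t$, call a cell *known* if it has at least $g(t)-1$ observations. A proposal other than $a_*$ falls into one of three cases.

*The proposed cell is unknown.* If $L=2$, the follower predicts the row correctly in the next round and uses step 3, so that round is productive. If $L=1$, step 1 selects the proposed column with probability at least $1/(|\mathcal A_2|\sqrt T)$. Put $q=1$ for $L=2$ and $q=1/(|\mathcal A_2|\sqrt T)$ for $L=1$. The number $U$ of proposals of unknown cells, including $a_*$, satisfies $\mathbb E[U\mid\mathcal T]\le Q/q+1$.

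*The cell $a_*$ is unknown.* Each such draw proposes $a_*$ with probability at least $G^1$, and is then counted in $U$. The expected number of such draws is at most $(Q/q+1)\,\mathbb E[1/G^1]$, which is $O(Q/q)$.

*Both cells are known.* Then the draw for one of them is inaccurate. By Lemma 2, this has probability at most
$$\sum_a\ \sum_{n\ge g(t)-1}\mathbb Eu^1_{a,n}\le Ce^{-cg(t)}.$$
This is summable in $t$ when $C_0>1/c$.

The leader therefore plays a suboptimal row $O(g(T)/q)$ times in expectation. The same bound covers the rounds immediately after those plays. Step 1 is used at most $2\sqrt T$ times in expectation, and never when $L=2$.

In every other round $t\ge2$, the leader plays the optimal row and the follower predicts it. If the follower uses step 3, the round is productive. If it uses step 4, it errs with probability at most $Ce^{-cg(t)}$, by a Chernoff bound and a union bound over counts $n\ge g(t)$. Summing these contributions proves both bounds. ∎

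## E The Gaussian Exponent

*Proof of Corollary 1.* Fix $a$ and $k$ in (1). Since $\Sigma$ is diagonal, it is optimal to take $x^i=\mu^i_a$ for $i\notin D(a)$. For $i\in D(a)$, put
$$z_i=\sqrt{\tau_i}\,(\mu^i_*-x^i),\qquad s_i=\sqrt{\tau_i}\,(\mu_*^i-\mu^i_a)>0.$$
Replacing a negative $z_i$ by $0$ lowers $I_a$ and changes nothing else. So we minimize
$$\frac{\|z-s\|^2+z_k^2}{\|z\|^2}$$
over nonzero $z\ge0$.

Write $z=ry$ with $\|y\|=1$, and let $\hat s=s/\|s\|$. Minimizing over $r>0$ leaves $1-(\langle y,\hat s\rangle^2-y_k^2)$. Define $\phi\in[0,\pi/2)$ by
$$\cos^2\phi=\hat s_k^2=\frac{e_k(\mu_a)}{\bar e_a(\mu_a)}.$$
We claim that the maximum of $\langle y,\hat s\rangle^2-y_k^2$ is $\sin\phi$.

If $|D(a)|=1$, both are zero. Otherwise, the maximum over all unit vectors is attained in the plane spanned by $\hat s$ and the $k$-th axis. At angle $\psi$ from that axis, the value is
$$\cos^2(\psi-\phi)-\cos^2\psi=\sin\phi\,\sin(2\psi-\phi).$$
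It equals $\sin\phi$ at $\psi=\pi/4+\phi/2\le\pi/2$, where $y\ge0$. This proves the claim.

Maximizing over $a$ and $k$ gives $1-\gamma=\sqrt{1-\gamma_0}$. When all agents have the same means, $1-\gamma_0=\alpha$, and Theorems 1 and 2 give the stated rates. ∎
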